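\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,enumerate}
\usepackage[hidelinks]{hyperref}

\newcommand{\mbb}[1]{\mathbb{#1}}
\newcommand{\mbf}[1]{\mathbf{#1}}
\newcommand{\mc}{\mathcal}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diff}{\mathrm{d}}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\fb}{\mathfrak{b}}
\newcommand{\sm}{\mathsf{m}}
\renewcommand{\Re}{\operatorname{Re}}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Sine-Kernel Statistics for Quantum Graphs of Large Degree\\ with a Single Random Vertex Matrix}
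\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider $N$-regular quantum graphs, with polynomially many vertices and edge lengths bounded above and below, in which all vertices carry one and the same Haar unitary. The graph, the lengths and the ordering of the edges at each vertex are deterministic. Maltsev and Osman found fluctuations of Poisson size for an equilateral complete graph of this kind. Under two explicit conditions, a bound on a partial transpose and a mixing condition, we prove that the local eigenvalue statistics converge as $N\to\infty$ to the sine process of the Gaussian Unitary Ensemble. The conditions hold for their complete graph once the matrix of edge phases has norm at most $N^{1-c}$. They also hold for most orderings on every two-sided expander of polynomial size, even with equal lengths. The result follows from a universality theorem for $(U\otimes1)T$, where $T$ is deterministic and satisfies the same conditions. There the number of random parameters may be an arbitrarily small power of the dimension.
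\end{abstract}

\section{Introduction}

A quantum graph describes waves which travel freely along the edges of a metric graph and are scattered by a unitary matrix at each vertex. Since the work of Kottos--Smilansky \cite{KS}, these systems have been a testing ground for the Bohigas--Giannoni--Schmit (BGS) conjecture \cite{BGS} that classical chaos produces random matrix statistics on the scale of the level spacing. In the absence of time-reversal symmetry, the expected limit is the sine process of the Gaussian Unitary Ensemble (GUE). See \cite{BG} for a recent survey.

For large graphs this prediction has been derived by non-rigorous field-theoretic methods \cite{GA}, and Tanner \cite{Tan} has proposed a criterion in terms of the classical spectral gap. Such arguments average over independent phases on the edges, or over independent vertex matrices as in Kottos--Schanz \cite{KSc}. One would like to know how much of this randomness is needed. Severini--Tanner \cite{ST,Tan2} placed the same matrix at every vertex of a regular graph. Their numerics indicate that the statistics then depend on how the edges are labelled, and that unstructured labellings give random matrix statistics.

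Maltsev--Osman \cite{MO} recently obtained the random matrix variance of linear statistics for two ensembles of quantum graphs. Their results hold on scales above $|E|^{-1/3}$ and $|E|^{-1/4}$ respectively, where the level spacing is of order $|E|^{-1}$. In \cite[Section 6.2]{MO} they also consider a single Haar unitary shared by all vertices. On the equilateral complete graph the variance is then of Poisson size, and they explore numerically how the GUE value returns as independent vertex matrices are added. This leaves open whether one shared matrix is too little randomness or whether that example is exceptional.

In this work we show that one shared matrix is enough, and we do so at the level spacing. The evolution matrix of an $N$-regular graph with $n$ vertices and a common vertex matrix $U$ is conjugate to $(U\otimes1_{n})T$, where $T$ is a deterministic unitary. We prove convergence to the sine process whenever $n$ is polynomial in $N$, the partial transpose of $T$ has norm at most $N^{1-c}$, and a quantum channel built from $T$ mixes in time $N^{o(1)}$. The example of \cite{MO} fails only the condition on the partial transpose. An explicit change of the lengths, or of the ordering of the edges, restores it.

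Local universality is now known for several structured models, among them band matrices \cite{YY}, random regular graphs of fixed degree \cite{HHW,OAI} and weakly disordered Anderson models \cite{OAI2,YaYi}. In these works the number of random variables is at least of the order of the dimension. Here there are $N^{2}$ random parameters, and the dimension $Nn$ may be any power of $N$. This causes two difficulties. Below the scale $N^{-2}$ one cannot expect the self-energy to be close to a scalar. Moreover, a small change of $U$ may translate the local spectrum by much more than the scale under study. We therefore estimate only compressions to a spectral window, and we let the window move with the spectrum. The main point is that the compressed generators of $\textup{U}(N)$ form a quantum expander, and that this property reproduces itself as the window shrinks.

We use several known ideas. The method of characteristics comes from work such as \cite{vSW,AL}, and its use for products of resolvents from \cite{YY}. The control of crossing terms is related to intrinsic freeness \cite{BBvH}. Yang--Yin \cite{YaYi}, building on preprints of OpenAI, reset a correction between successive time intervals, and show that on a short window a diagonal perturbation is close to an invariant Gaussian matrix plus a shift. They also describe work of Lai--Yang which closes a resolvent flow by interpolating Schatten norms. The sine process is identified through the loop equation criterion of Bourgade--Huang \cite{BH}.

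Section \ref{s:results} states the results and Section \ref{s:flow} collects the tools. The two theorems are proved in Sections \ref{s:proof1} and \ref{s:proof2}. Section \ref{s:remarks} contains a further example and the cases which remain open.

\section{Main Results}\label{s:results}

Let $\mc{H}=\mbb{C}^{N}\otimes\mbb{C}^{n}$ and $M=Nn$. For a matrix $X=\sum_{a,b}e_{ab}\otimes X_{ab}$ on $\mc{H}$, where the $e_{ab}$ are matrix units, set
\begin{align}
\av{X}=\frac{1}{M}\tr X,\qquad X^{\Gamma}=\sum_{a,b}e_{ba}\otimes X_{ab},\qquad \cE[X]=1\otimes\frac{1}{N}\sum_{a}X_{aa}.
\end{align}
We write $\|X\|$ for the operator norm and $\|X\|_{p}$ for the unnormalised Schatten norm. The sine process is the determinantal process on $\mbb{R}$ with kernel $\sin(\pi(x-y))/(\pi(x-y))$. Point processes converge in distribution for the vague topology, and multiplicities are always counted.

\begin{definition}\label{def:scr}
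A sequence of deterministic unitaries $T=T_{N}$ on $\mc{H}$ is \textbf{scrambling} if there are constants $A,c_{0}>0$ and integers $k_{0}=N^{o(1)}$ such that, for large $N$,
\begin{enumerate}[(i)]
\item $n\leq N^{A}$;
\item $\|T^{\Gamma}\|\leq N^{1-c_{0}}$;
\item the map $\Lambda[X]=\cE\bigl[T\cE[X]T^{*}\bigr]$ satisfies $\|\Lambda^{k_{0}}[X]\|_{2}\leq\frac12\|X\|_{2}$ whenever $\tr X=0$.
\end{enumerate}
\end{definition}

Every unitary has $\|T^{\Gamma}\|\leq N$. Equality holds when $n=N$ and $T$ exchanges the two factors. The map $\Lambda$ is the evolution obtained by resampling $U$ at every step.

\begin{theorem}\label{thm1}
Let $T$ be scrambling, let $U$ be Haar distributed on $\textup{U}(N)$, and let $S=(U\otimes1)T$.
\begin{enumerate}[(a)]
\item Let $(\theta_{j})_{j\in\mbb{Z}}$ be the eigenphases of $S$, extended $2\pi$-periodically. Then $\sum_{j}\delta_{M\theta_{j}/2\pi}$ converges to the sine process as $N\to\infty$.
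\item There is $c>0$, depending only on $A$ and $c_{0}$, such that the following holds for every deterministic $L=L^{*}$ with $\|L\|\leq1$, every $D>0$ and all large $N$. With probability at least $1-N^{-D}$, every unit eigenvector $\psi$ of $S$ satisfies $|\psi^{*}L\psi-\av{L}|\leq N^{-c}$.
\end{enumerate}
\end{theorem}

The law of $S$ is invariant under multiplication by a phase, so (a) holds around any angle.

\begin{definition}[Single unitary model]
Take an $N$-regular graph on $n$ vertices, in which a loop counts as one directed edge. Fix lengths $l_{uv}=l_{vu}\in[l_{-},l_{+}]$, where $l_{\pm}>0$ are constants. For each vertex $v$ fix an ordering $f_{v}$, that is, a bijection from its neighbours to $[N]$. For one Haar distributed $U\in\textup{U}(N)$, define on directed edges
\begin{align}
\mc{U}_{(u,v),(v',u')}(k)=\delta_{vv'}\,U_{f_{v}(u),f_{v}(u')}\,e^{ikl_{uv}}.
\end{align}
The \textbf{eigenvalues} $k_{j}$ of the quantum graph are the zeros of $\det(1-\mc{U}(k))$.
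\end{definition}

Identify the edge $(u,v)$ with $e_{f_{v}(u)}\otimes e_{v}\in\mc{H}$. Let $J$ reverse directed edges and let $L$ be the diagonal matrix of lengths. Then $\mc{U}(k)=e^{ikL}(U\otimes1)J$.

\begin{theorem}\label{thm2}
Let $\lambda=\lambda_{N}\in\mbb{R}$ and suppose that $Je^{i\lambda L}$ is scrambling. Then, in the single unitary model,
\begin{align}
\sum_{j}\delta_{(k_{j}-\lambda)\tr L/2\pi}
\end{align}
converges to the sine process as $N\to\infty$.
\end{theorem}

\begin{corollary}\label{cor}
Fix $c,A>0$. The conclusion of Theorem \ref{thm2} holds in each of the following cases.
\begin{enumerate}[(a)]
\item The graph is complete with loops, $f_{v}(u)=u$, and the $N\times N$ matrix $(e^{i\lambda l_{uv}})$ has norm at most $N^{1-c}$. An example is $l_{uv}=1+uv/N^{2}$ with $N^{3c}\leq\lambda\leq N$.
\item The graph is complete with loops on $\mbb{Z}/N\mbb{Z}$, $N$ is coprime to $6$, and $f_{v}(u)=u+2v$. Here $\lambda$ and the lengths in $[l_{-},l_{+}]$ are arbitrary.
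\item The graph is simple, $n\leq N^{A}$, all adjacency eigenvalues but one have modulus at most $(1-c)N$, and $(f_{v})$ avoids an exceptional set of orderings of proportion $o(1)$. This set depends only on the graph, so $\lambda$ and the lengths in $[l_{-},l_{+}]$ are again arbitrary.
\end{enumerate}
\end{corollary}

The example of \cite{MO} is the graph in (a) with equal lengths, for which the norm equals $N$.

\section{Resolvent Flow and Loop Equations}\label{s:flow}

We write $X\prec Y$, or $X=O_{\prec}(Y)$, if $\mbb{P}(|X|>N^{\zeta}Y)\leq N^{-D}$ for all $\zeta,D>0$ and all large $N$. Our quantities are $N^{C}$-Lipschitz in their spectral parameters, so by a union bound over a net we may take suprema over those parameters. We abbreviate $U\otimes1$ to $U$.

We use two results from the literature. The first is concentration on $\textup{U}(N)$ \cite[Theorem 5.17]{Mec}. It implies that if $f$ is Lipschitz for the Hilbert--Schmidt norm, then
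\begin{align}
|f(U)-\mbb{E}f(U)|\prec N^{-1/2}\,\mathrm{Lip}(f).\label{eq:conc}
\end{align}
The second is the case $\beta=2$ of the following criterion.

\begin{theorem}[Theorem 1.9 in \cite{BH}]\label{thm:BH}
Let $\sm=\sm_{N}$ be random Nevanlinna functions, extended to $\mbb{C}\setminus\mbb{R}$ by reflection, whose values have finite moments of all orders. Suppose that their representing measures $\mu_{N}$ are locally finite sums of unit point masses. Suppose also that for each $p\geq1$, uniformly for $\xi_{1},\dots,\xi_{p}$ in compact subsets of $\mbb{C}\setminus\mbb{R}$,
\begin{align}
\mbb{E}\Bigl[(\sm(\xi_{1})^{2}+1)\prod_{j=2}^{p}\sm(\xi_{j})+\sum_{j=2}^{p}\partial_{\xi_{j}}\frac{\sm(\xi_{1})-\sm(\xi_{j})}{\xi_{1}-\xi_{j}}\prod_{i\neq1,j}\sm(\xi_{i})\Bigr]\to0.\label{eq:loop}
\end{align}
Then $\mu_{N}$ converges to the sine process dilated to intensity $1/\pi$.
\end{theorem}

Take an orthonormal basis of the Hermitian $N\times N$ matrices, divide it by $\sqrt{N}$ and tensor it with $1_{n}$. This gives matrices $H^{0}_{\alpha}$, $\alpha\in[N^{2}]$, with
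\begin{align}
\sum_{\alpha}H^{0}_{\alpha}XH^{0}_{\alpha}=\cE[X],\qquad\Bigl\|\sum_{\alpha}H^{0}_{\alpha}\otimes H^{0}_{\alpha}\Bigr\|=\frac1N,\qquad\sum_{\alpha}|\av{XH^{0}_{\alpha}}|^{2}\leq\frac{\|X\|^{2}}{N}.\label{eq:basis}
\end{align}
Given a \textbf{shift} $s\in\mbb{R}^{N^{2}}$, put $H_{\alpha}=H^{0}_{\alpha}-s_{\alpha}$. From now on
\begin{align}
\cE[X]=\sum_{\alpha}H_{\alpha}XH_{\alpha},\qquad\cE^{\circ}[X]=\cE[X]-\av{X},
\end{align}
and $\av{XH}$ denotes the vector $(\av{XH_{\alpha}})_{\alpha}$. For $s=0$ both $\cE$ and $\cE^{\circ}$ are orthogonal projections.

Let $\omega_{\alpha}$ be independent real Brownian motions, and consider the flow
\begin{align}
\diff S=i\sum_{\gamma}H_{\gamma}S\,\diff\omega_{\gamma}-\tfrac12\cE[1]S\,\diff t,\qquad\diff z=\tfrac12z\,\diff t,\qquad 0\leq z<1.\label{eq:flow}
\end{align}
Its solution is $S_{t}=e^{-is\cdot\omega_{t}}V_{t}S_{0}$, where $V_{t}$ is a Brownian motion on $\textup{U}(N)$ that does not depend on $s$. For $s=0$ the flow preserves the law of $S$. By It\^{o}'s formula, $G=G(z)=(1-zS)^{-1}$ satisfies
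\begin{align}
\diff G=i\sum_{\gamma}GH_{\gamma}(G-1)\,\diff\omega_{\gamma}-G\Bigl(\cE[G]-1-\tfrac12(\cE[1]-1)\Bigr)(G-1)\,\diff t.\label{eq:dG}
\end{align}
Throughout, $\eta=1-z^{2}$. Then $\|G\|\leq2/\eta$ and $\eta G^{*}G=G+G^{*}-1$.

Crossing terms are controlled by the following operator on $\mbb{C}^{N^{2}}\otimes\mc{H}$:
\begin{align}
B(Y)=\sum_{\alpha,\beta}e_{\beta\alpha}\otimes H_{\alpha}YH_{\beta}.
\end{align}
Let $\mbf{H}$ be the column with entries $H_{\alpha}$, and let matrices and maps on $\mc{H}$ act blockwise. Multiplying out gives $B(Y)^{*}=B(Y^{*})$ and
\begin{gather}
B(Y)B(Y)^{*}=\cE[Y\mbf{H}\mbf{H}^{*}Y^{*}],\qquad\sum_{\gamma}B(YH_{\gamma}Z)B(YH_{\gamma}Z)^{*}=\cE[YB(Z)B(Z)^{*}Y^{*}],\label{eq:B1}\\
(\cE[YH_{\gamma}Z])_{\gamma}\text{ equals }B(Y)Z\mbf{H}\text{ as a column and }\mbf{H}^{*}YB(Z)\text{ as a row}.\label{eq:B2}
\end{gather}
These identities hold for any family of Hermitian matrices. Applying Cauchy--Schwarz to the sum $\sum_{\alpha,\beta}(Z_{1}^{*}H_{\alpha}x_{\beta})^{*}Y(Z_{2}H_{\beta}y_{\alpha})$ gives
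\begin{align}
\|B(Z_{1}YZ_{2})\|\leq\|\cE[Z_{1}Z_{1}^{*}]\|^{1/2}\,\|Y\|\,\|\cE[Z_{2}^{*}Z_{2}]\|^{1/2}.\label{eq:B3}
\end{align}
For $s=0$, passing to the basis of matrix units in $\mbb{C}^{N^{2}}$ shows that $B(Y)$ is unitarily equivalent to
\begin{align}
\frac1N\sum_{i,j,k,l}e_{ki}\otimes e_{lj}\otimes e_{ik}\otimes Y_{jl}\ \cong\ \frac1N\,(\text{flip on }\mbb{C}^{N}\otimes\mbb{C}^{N})\otimes Y^{\Gamma}.\label{eq:B4}
\end{align}
In that case $\|B(Y)\|=\|Y^{\Gamma}\|/N\leq\|Y\|$, $\|B(Y)\|_{2}=\|Y\|_{2}$ and $\|B(UY)\|_{p}=\|B(Y)\|_{p}$.

For a family of matrices, let $\|(Y_{\gamma})\|_{p}$ be the larger of the Schatten norms of the row and the column that it forms.

\begin{lemma}\label{lem:ito}
Let $Y=Y^{*}$, let $p$ be even and let $\mu=\|(Y_{\gamma})\|_{p}$. Whenever the exponents are non-negative,
\begin{gather*}
\sum_{\gamma}|\tr Y^{j}Y_{\gamma}Y^{p-2-j}Y_{\gamma}|\leq2\mu^{2}\|Y\|_{p}^{p-2},\qquad\sum_{\gamma}|\tr Y^{p-1}Y_{\gamma}|^{2}\leq\mu^{2}\|Y\|_{p}^{2p-2},\\
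\sum_{\gamma}|\tr Y^{j}Y_{\gamma}Y^{p-1-j}Z_{\gamma}|\leq2\mu\|(Z_{\gamma})\|_{\infty}\|Y\|_{p}^{p-1}.
\end{gather*}
\end{lemma}
\begin{proof}
Diagonalise $Y$, with eigenvalues $y_{i}$, and put $y_{ik}=\max(|y_{i}|,|y_{k}|)$. By H\"{o}lder's inequality,
\[\sum_{\gamma,i,k}y_{ik}^{p-2}|(Y_{\gamma})_{ik}|^{2}\leq\tr Y^{p-2}\sum_{\gamma}(Y_{\gamma}Y_{\gamma}^{*}+Y_{\gamma}^{*}Y_{\gamma})\leq2\mu^{2}\|Y\|_{p}^{p-2}.\]
Similarly $\sum y_{ik}^{p}|(Z_{\gamma})_{ik}|^{2}\leq2\|(Z_{\gamma})\|^{2}_{\infty}\|Y\|_{p}^{p}$. The first and third bounds follow by Cauchy--Schwarz. For the second, use $|\tr Y^{p-1}Y_{\gamma}|^{2}\leq\tr Y^{p}\cdot\tr Y^{p-2}Y_{\gamma}Y_{\gamma}^{*}$.
\end{proof}

Consequently, if $\diff Y=Y_{0}\diff t+\sum_{\gamma}Y_{\gamma}\diff\omega_{\gamma}$, then the drift of $\|Y\|_{p}^{p}$ is at most
\begin{align}
Cp\|Y_{0}\|_{p}\|Y\|_{p}^{p-1}+Cp^{2}\|(Y_{\gamma})\|_{p}^{2}\|Y\|_{p}^{p-2}.\label{eq:drift}
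\end{align}
Here and below, a matrix $Y$ that is not self-adjoint is replaced by $\bigl(\begin{smallmatrix}0&Y\\Y^{*}&0\end{smallmatrix}\bigr)$. Interpolation always means the Riesz--Thorin theorem for Schatten classes. Unless stated otherwise, linear maps on matrices are regarded as operators for the Hilbert--Schmidt inner product.

\section{Proof of Theorem \ref{thm1}}\label{s:proof1}

We first use the scrambling hypothesis to control the resolvent on a scale $N^{-\delta}$. We then introduce compressed quantities and propagate bounds on them to a window containing a very small power of $N$ eigenvalues. On that window we show that the covariance of the $H_{\alpha}$ is that of the GUE. Integration by parts then yields \eqref{eq:loop}.

\subsection{The initial scale}

\begin{proposition}\label{prop:init}
Let $s=0$ and $\eta_{0}=N^{-\delta}$, where $\delta>0$ is small enough in terms of $A$ and $c_{0}$. Let $0\leq z,\tilde z\leq\sqrt{1-\eta_{0}}$, $F\in\{G(z),G(z)^{*}\}$ and $\tilde F\in\{G(\tilde z),G(\tilde z)^{*}\}$. Then
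\begin{align}
\|B(G(z))\|+\|\cE[G(z)]-1\|\prec\eta_{0}^{10},\qquad\bigl\|\cE^{\circ}[F\,\cE^{\circ}[\,\cdot\,]\,\tilde F]\bigr\|\prec1.
\end{align}
\end{proposition}
\begin{proof}
These norms are $C\eta_{0}^{-3}$-Lipschitz in $U$. By \eqref{eq:conc} it suffices to bound them with probability $1-o(1)$. We may assume $c_{0}\leq1/2$.

Run \eqref{eq:flow} for time $2\log N$, starting from a Haar distributed $U$ and from $z/N$. Put $X=TG$ and $\Delta=\cE[G]-1$, so that $G-1=zUX$. By \eqref{eq:dG},
\begin{align*}
\diff X&=i\sum_{\gamma}XH_{\gamma}(G-1)\diff\omega_{\gamma}-X\Delta(G-1)\diff t,\\
\diff\Delta&=i\sum_{\gamma}\cE[GH_{\gamma}(G-1)]\diff\omega_{\gamma}-\cE[G\Delta(G-1)]\diff t.
\end{align*}
Stop when $\|B(X)\|+\|\Delta\|$ reaches $N^{-c_{0}/2}$. Until then
\[\cE[XX^{*}]=\cE[X^{*}X]=\cE[G^{*}G]\leq2/\eta.\]
Let $F$ be $X$, $G$, $(G-1)/z$ or the adjoint of one of these, and let $\tilde F$ be of the same kind for $\tilde z$. Then
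\begin{align}
Y\mapsto\cE[F\cE[Y]\tilde F]\quad\text{has norm at most }2(\eta\tilde\eta)^{-1/2}\text{ on every Schatten class},\label{eq:ward}
\end{align}
also when it acts blockwise. For $p=\infty$ this is Cauchy--Schwarz, and the other cases follow by duality and interpolation.

Fix a large even $p$. By \eqref{eq:B1} and \eqref{eq:ward}, the martingale coefficients of $B(X)$ have norm at most $2z\eta^{-1/2}\|B(X)\|_{p}$. The map $Y\mapsto B(XY(G-1))$ has norm at most $2z/\eta$ for $p=\infty$, by \eqref{eq:B3}, and at most $4z/\eta^{2}$ for $p=2$. Hence the drift of $B(X)$ has norm at most $4z\eta^{-1-2/p}\|\Delta\|_{p}$.

The drift of $\Delta$ has norm at most $2z\eta^{-1}\|\Delta\|_{p}$. For its martingale part, consider the map from $B(Y)$ to the column $(\cE[YH_{\gamma}Z])_{\gamma}$. The column form of \eqref{eq:B2} bounds its norm for $p=\infty$ by $\|\cE[Z^{*}Z]\|^{1/2}$. The row form bounds its norm for $p=2$ by $\|B(Z)\|$. By \eqref{eq:B4} we may interpolate in the variable $Y^{\Gamma}$. The same argument applies to the row. Thus the martingale coefficients of $\Delta$ have norm at most
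\[Cz\eta^{-1/2}N^{-c_{0}/p}\bigl(\|B(X)\|_{p}+\|B(1)\|_{p}\bigr).\]
Let $y=\|B(X)\|_{p}^{p}+\|B(1)\|_{p}^{p}+N^{c_{0}}\|\Delta\|_{p}^{p}$. If $\delta\leq c_{0}/2$, then \eqref{eq:drift} bounds the drift of $y$ by $Cp^{2}z\eta^{-1}y$. Initially $X=T+O(1/N)$ and $\Delta=O(1/N)$, so hypothesis (ii) gives $y\leq C_{p}N^{2}MN^{-c_{0}p}$. Since $\int z\eta^{-1}\diff t\leq\log(4/\eta_{0})$, the probability of stopping is at most
\[C_{p}\,\eta_{0}^{-Cp^{2}}N^{2}MN^{-c_{0}p/2}.\]
This is $o(1)$ if we choose $p$ large and then $\delta$ small, which proves the first claim.

For the second claim, run the flow for $z$ and $\tilde z$ until either is stopped, and set
\[\Phi=\cE[X\cE[\,\cdot\,]\tilde X^{*}],\qquad\Psi=\cE[(G-1)\cE[\,\cdot\,](\tilde G-1)].\]
Using $\cE[UYU^{*}]=\cE[Y]$, It\^{o}'s formula gives
\[\diff\Phi=z\tilde z\,\Phi^{2}\diff t+\diff R_{1},\qquad\diff\Psi=-\Psi^{2}\diff t+\diff R_{2}.\]
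Every term in the drift of $R_{i}$ contains $\Delta$ or $\tilde\Delta$, and is therefore $O(\eta_{0}^{-3}N^{-c_{0}/2})$.

The martingale coefficients of $R_{i}$, and their adjoints, are sums of two maps of the form $Y\mapsto\cE[FH_{\gamma}Z]$ or $Y\mapsto\cE[ZH_{\gamma}F]$. Here $\|B(F)\|\leq2N^{-c_{0}/2}$ and $\|Z\|_{2}\leq4\eta_{0}^{-2}\|Y\|_{2}$. By \eqref{eq:B2}, the corresponding rows and columns have operator norm $O(\eta_{0}^{-2}N^{-c_{0}/2})$. By \eqref{eq:drift} with $p$ large and Doob's inequality, $\sup_{t}\|R_{i}\|\leq N^{-c_{0}/4}$ with probability $1-o(1)$.

The equations without $R_{i}$ are solved by $\Phi_{*}=\Lambda(1-z\tilde z\Lambda)^{-1}$ and by $0$, and the initial values agree up to $O(1/N)$. By \eqref{eq:ward} and $\|\Lambda\|\leq1$, each of $z\tilde z\|\Phi\|$, $z\tilde z\|\Phi_{*}\|$ and $\|\Psi\|$ is at most $2z\tilde z(\eta\tilde\eta)^{-1/2}$. Gronwall's inequality gives
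\[\|\Phi-\Phi_{*}\|+\|\Psi\|\leq C\eta_{0}^{-C}N^{-c_{0}/4}\leq1.\]
By hypothesis (iii), $\Phi_{*}$ has norm at most $2k_{0}$ on traceless matrices. For $Y=\cE[Y]$ we have
\[\cE[GY\tilde G^{*}]=Y+\Delta Y+Y\tilde\Delta^{*}+z\tilde z\Phi[Y],\qquad\cE[GY\tilde G]=Y+\Delta Y+Y\tilde\Delta+\Psi[Y].\]
The other two cases follow by taking adjoints.
\end{proof}

\subsection{Compression to a spectral window}

Fix $\delta$ as above, and put
\begin{align}
K=M\eta,\qquad\eps=\max(\eta_{0},1/K),\qquad K_{1}=N^{c_{1}\delta},\qquad c_{1}=100^{-360}.
\end{align}
We work in the range $K_{1}/M\leq\eta\leq\eta_{0}$. There $\eps\leq1/K_{1}$, and $\eps$ is non-decreasing along the flow. Fix an even $q\geq100$ with $(2M^{3})^{1/q}\leq K_{1}^{1/100}$, and put $\nu=1/(10q)$. All spaces below have dimension at most $2M^{3}$, so
\begin{align}
\|Y\|_{q}\leq\eps^{-1/100}\|Y\|.\label{eq:dim}
\end{align}

For $u\in[0,1]$ let $G_{u}=G(uz)$. Then $G_{0}=1$, $|G_{u}|\leq2|G_{1}|$, and each $G_{u}$ satisfies \eqref{eq:dG}. With $\vartheta=1-1/\log M$, define the weight
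\begin{align}
W=\Re G_{1}^{\vartheta}=\int_{0}^{1}\Re G_{u}\ \mathrm{Beta}_{\vartheta,1-\vartheta}(\diff u),\qquad w=\eta W.
\end{align}
The integral formula follows by comparing Taylor coefficients. The spectrum of $G_{1}$ lies in the right half-plane, so $|G_{1}|/(C\log M)\leq W\leq2|G_{1}|$. In particular $\|w\|\leq4$. A \textbf{multiplier} is a function of $S$ whose norm is at most a fixed power of $\log M$.

We use two classes of functions of $S$, where $u,v\in[0,1]$:
\begin{align}
\mc{D}=\{\eta G_{u}^{2},\ \eta G_{u}^{*2},\ \eta G_{u}G_{v}^{*}\},\qquad\mc{F}=\mc{D}\cup\{G_{u},G_{u}^{*}\}.
\end{align}
For $\phi\in\mc{F}$ the quotient $\phi/W$ is a multiplier, and for $\phi\in\mc{D}$ it is $w$ times a multiplier. We have
\begin{align}
G_{u}G_{v}=\int_{0}^{1}G^{2}_{xu+(1-x)v}\diff x,\qquad G_{u}G_{v}^{*}=\frac{G_{u}+G_{v}^{*}-1}{1-uvz^{2}},\qquad G_{u}^{2}=\partial_{u}(uG_{u}).\label{eq:res}
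\end{align}
Let $P=\eta G_{1}G_{1}^{*}$. Let $\Delta[\phi]=\cE[\phi]-\phi^{\mathrm{av}}$, where $\phi^{\mathrm{av}}$ is the mean of the function $\phi$ over the unit circle.

The compressed objects are
\begin{gather*}
\tau=K^{-1}\tr,\qquad\|Y\|_{\tau}=\tau(Y^{*}Y)^{1/2},\qquad\hat Y=w^{1/2}Yw^{1/2},\qquad\check Y=W^{-1/2}YW^{-1/2},\\
h_{\alpha}=\eta^{-1/2}\hat H_{\alpha},\qquad\cS[Y]=\sum_{\alpha}h_{\alpha}Yh_{\alpha},\qquad\cS^{\circ}[Y]=\cS[Y]-\tau(wY)w,\qquad\cC=\sum_{\alpha}h_{\alpha}\otimes h_{\alpha}.
\end{gather*}
On a tensor product, the hat is applied in every copy of $\mc{H}$. We write $\tau_{1}$ for $K^{-1}$ times the partial trace over one copy of $\mc{H}$, and $\sigma$ for the flip on $\mc{H}\otimes\mc{H}$. Let $B_{h}$ and $\mbf{h}$ be defined like $B$ and $\mbf{H}$, with $h_{\alpha}$ in place of $H_{\alpha}$. Then
\begin{align}
\av{YZ}=\tau(\check Y\hat Z),\qquad\widehat{\cE^{\circ}[Y]}=\cS^{\circ}[\check Y],\qquad\widehat{B(Y)}=B_{h}(\check Y).\label{eq:dict}
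\end{align}

Let $L^{\circ}=L-\av{L}$, with $L$ as in Theorem \ref{thm1}(b). Our control parameters are the suprema over $\phi,\chi\in\mc{F}$ and $u\in[0,1]$ of the quantities below. Each is assigned an exponent $e$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l|l@{\qquad}l|l}
\text{parameter}&e&\text{parameter}&e\\\hline
g=K^{-1}\|\cC\|_{2}&0.9&\rho'=\|\cC\|_{q}&1/4\\
\ell_{0}=\eta^{-1/2}|\av{PH}|&0.52&m=|\av{G_{u}}-1|&1/5\\
\ell_{1}=\eta^{1/2}|\av{G_{u}^{2}H}|&0.52&m_{L}=|\av{\phi L^{\circ}}|&1/20\\
\kappa=|\av{\phi\,\cE^{\circ}[\chi]}|&1/4&\fb=\|B_{h}(\check\phi)\|_{q}&1/20+\nu\\
d_{2}=\|\cS^{\circ}[\check\phi]\|_{\tau}&1/4-\nu&d_{q}=\|\cS^{\circ}[\check\phi]\|_{q}&1/20\\
\rho=\|\cS^{\circ}\|_{q}&1/4-2\nu&&
\end{array}
\]
A random pair $(U,s)$ is \textbf{regular} at scale $\eta$ if each parameter is $O_{\prec}(\eps^{e})$. Smallness of $\rho$ is the expander property mentioned in the introduction. Smallness of $\rho'$ excludes time-reversal symmetry.

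\begin{lemma}\label{lem:start}
If $U$ is Haar distributed, then $(U,0)$ is regular at scale $\eta_{0}$.
\end{lemma}
\begin{proof}
Here $\eps=\eta_{0}$. The parameters $g,\rho',\ell_{0},\ell_{1}$ are $O(\eta_{0}^{-3}N^{-1/2})$ by \eqref{eq:basis} and \eqref{eq:dim}. By phase invariance $\av{\phi L^{\circ}}$ has mean zero, so \eqref{eq:conc} controls $m_{L}$.

Any function on $[0,1]$ with values in a normed space satisfies
\begin{align}
\sup\|f'\|\leq2x^{-1}\sup\|f\|+x\sup\|f''\|,\qquad0<x\leq1/2.\label{eq:landau}
\end{align}
Together with \eqref{eq:res} and Proposition \ref{prop:init}, this gives $\|B(\phi)\|+\|\Delta[\phi]\|\prec\eta_{0}^{3}$ for all $\phi\in\mc{F}$. This controls $\kappa,d_{2},m,\fb$ and $d_{q}$. Finally $\cE^{\circ}$ is a projection, so
\[\|\cS^{\circ}\|=\eta_{0}\bigl\|\cE^{\circ}[W\cE^{\circ}[\,\cdot\,]W]\bigr\|\prec\eta_{0}.\qedhere\]
\end{proof}

In the next two lemmas we assume that each parameter is at most $N^{\zeta}\eps^{e}$, where $\zeta>0$ is sufficiently small. We write $\lesssim$ for an inequality up to a factor $N^{C\zeta}$, with $C$ depending only on $q$.

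\begin{lemma}\label{lem:cons}
Let $a,b$ be multipliers.
\begin{enumerate}[(a)]
\item We have $\|\cS[1]\|+\tau(\cS[1])+\tau(w)\lesssim1$. Acting blockwise, $\cS$ has norm $\lesssim1$ on every Schatten class. For $r\geq2$, $\cS^{\circ}$ has norm $\lesssim\rho^{2/r}$ on the classes with exponent in $[r/(r-1),r]$.
\item For the inner product given by $\tau$, the operator $\mathrm{Cov}=\sum_{\gamma}|ah_{\gamma}b\rangle\langle ah_{\gamma}b|$ has trace $\lesssim1$ and Hilbert--Schmidt norm $\lesssim g$. Hence
\[\sum_{\gamma}|\tau(Yah_{\gamma}b)|^{2}\lesssim g\|Y\|_{\tau}^{2},\qquad\sum_{\gamma}\|\cS^{\circ}[ah_{\gamma}b]\|_{\tau}^{2}\lesssim\rho^{2}g^{2/q}.\]
\item For $\phi\in\mc{F}$ and $\hat\Delta=\widehat{\Delta[\phi]}$, we have $|\av{\phi}-\phi^{\mathrm{av}}|+\|\hat\Delta\|_{\tau}\lesssim\eps^{1/10}$ and $\|\hat\Delta\|_{q}\lesssim\eps^{1/20}$.
\item For $\phi\in\mc{D}$, we have $|\av{\phi H}|\lesssim\eta^{1/2}\eps^{0.52}$.
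\end{enumerate}
\end{lemma}
\begin{proof}
(a) We have $\tau(w)=\av{W}\leq1+m$, $\cS[1]=\av{W}w+\cS^{\circ}[\check W]$ and $\tau(\cS[1])=\av{W}^{2}+\av{W\cE^{\circ}[W]}$. This gives the first bound. The maps $\cS$ and $\cS-\cS^{\circ}$ are completely positive and self-adjoint. Their blockwise norms for $p=1,\infty$ therefore equal the norms of their values at $1$. Now interpolate, using $\|\cS^{\circ}\|\leq\rho$ for $p=2$.

(b) For $a=b=1$, the non-zero spectrum of $\mathrm{Cov}$ is that of the Gram matrix $(\tau(h_{\alpha}h_{\beta}))$. This matrix has trace $\tau(\cS[1])$ and Hilbert--Schmidt norm $g$. Multipliers act boundedly, which gives the general case. The last sum equals
\[\tr\bigl((\cS^{\circ})^{2}\mathrm{Cov}\bigr)\leq\rho^{2}\|\mathrm{Cov}\|_{1}^{1-2/q}\|\mathrm{Cov}\|^{2/q}.\]

(c) We have $|\partial_{u}^{2}\av{G_{u}}|\leq2\av{|G_{u}|^{3}}\lesssim\eta^{-2}$. Taking $x=\eta\eps^{1/10}$ in \eqref{eq:landau} gives $\eta|\partial_{u}\av{G_{u}}|\lesssim\eps^{1/10}$. By \eqref{eq:res} this bounds $\av{\phi}-\phi^{\mathrm{av}}$. Then use $\hat\Delta=\cS^{\circ}[\check\phi]+(\av{\phi}-\phi^{\mathrm{av}})w$.

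(d) Only $\phi=\eta G_{u}G_{v}^{*}$ needs an argument. By \eqref{eq:res}, $u\av{G_{u}H}$ is $\ell_{1}\eta^{-1/2}$-Lipschitz in $u$, so $|\av{(G_{u}-G_{1})H}|\leq2(1-u)\ell_{1}\eta^{-1/2}$. Since $1-uvz^{2}\geq\max(\eta,1-u,1-v)$, we obtain $|\av{\phi H}|\leq\eta^{1/2}(\ell_{0}+4\ell_{1})$.
\end{proof}

\subsection{Propagation along the flow}

Our processes contain deterministic prefactors, which are products of non-negative powers of $\eta$ and of $\eta/(1-uvz^{2})$. The latter arises when $\eta G_{u}G_{v}^{*}$ is written as in \eqref{eq:res}. These prefactors are non-increasing in time. \emph{We do not differentiate them.}

If $Z$ takes values in a Euclidean space and
\[\diff Z=\eta^{-1}Z_{0}\,\diff t+\eta^{-1/2}\sum_{\gamma}Z_{\gamma}\,\diff\omega_{\gamma},\]
we call $|Z_{0}|+(\sum_{\gamma}|Z_{\gamma}|^{2})^{1/2}$ the \textbf{speed} of $Z$. Suppose that, up to a stopping time, the speed is at most a deterministic $x_{t}$. Since $\int\diff t/\eta=O(\log N)$, the Burkholder--Davis--Gundy inequality gives, up to that time,
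\begin{align}
|Z_{t}|\prec|Z_{t'}|+\sup_{[t',t]}x,\qquad t\geq t'.\label{eq:speed}
\end{align}
A prefactor is divided out before the inequality is applied and restored afterwards. Its monotonicity preserves the bound. The estimate is uniform in $t$, because our prefactors and bounds $x_{t}$ change by bounded factors while $\eta$ is halved.

By \eqref{eq:dG} and \eqref{eq:res}, for $\phi\in\mc{F}$ the differential $W^{-1/2}(\diff\phi)W^{-1/2}$ is a bounded linear combination of terms
\begin{align}
\eta^{-1}a\hat\Delta b\,\diff t\qquad\text{and}\qquad\eta^{-1/2}\sum_{\gamma}ah_{\gamma}b\,\diff\omega_{\gamma}.\label{eq:dphi}
\end{align}
Here $a=\check\phi_{1}$, $b=\check\phi_{2}$ and $\Delta=\Delta[\phi_{3}]$ with $\phi_{i}\in\mc{F}$. For $\phi=\eta G_{u}^{2}$ this follows by applying $\eta(1+u\partial_{u})$ to \eqref{eq:dG}. Similarly, $W^{-1/2}(\diff W)W^{-1/2}$ is an average of such combinations, with $\phi_{1},\phi_{2}\in\{G_{u},G_{u}^{*}:u\in[0,1]\}$.

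The next lemma is the core of the proof. It says that shrinking the window changes a Schatten norm only by a small relative amount, apart from terms involving partial traces.

\begin{lemma}\label{lem:comp}
Let $p\in\{2,q\}$. Up to a power of $\eta$, let $Y$ be one of the following.
\begin{enumerate}[(1)]
\item $Y=\hat X$, where $X$ is a self-adjoint semimartingale on $\mbb{C}^{k}\otimes\mc{H}$. Write $\widehat{\diff X}=\eta^{-1}Y_{0}\diff t+\eta^{-1/2}\sum_{\gamma}Y_{\gamma}\diff\omega_{\gamma}$ and put $\mu=\|Y_{0}\|_{p}+\|(Y_{\gamma})\|_{p}$.
\item $Y=\hat X$, where $X$ is a constant self-adjoint matrix on $\mc{H}\otimes\mc{H}$ commuting with $\sigma$. Put $\mu=0$.
\item $Y=\cS^{\circ}$ and $p=q$. Put $\mu=d_{2}$.
\end{enumerate}
Then the speed of $\tr Y^{p}$ is
\begin{align}
\lesssim\eps^{1/(10p)}\|Y\|_{p}^{p}+\mu\|Y\|_{p}^{p-1}+\mu^{2}\|Y\|_{p}^{p-2}+R_{p},
\end{align}
where, with $\mu'=\eps^{-1/100}\|\tau_{1}(Y^{2})\|^{1/2}$,
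\[R_{q}=\mu'\|Y\|_{q}^{q-1}+\mu'^{2}\|Y\|_{q}^{q-2},\qquad R_{2}=K\sup_{\phi\in\mc{D}}\bigl(\|\tau_{1}(\check\phi Y)\|_{2}^{2}+\|\tau_{1}(\check\phi\sigma Y)\|_{2}^{2}\bigr).\]
Here $\check\phi$ acts on the traced factor, and the term with $\sigma$ occurs only in case (2).
\end{lemma}
\begin{proof}
In case (3), identify matrices with $\mc{H}\otimes\bar{\mc{H}}$. Then $\cS=\sum_{\alpha}h_{\alpha}\otimes\bar h_{\alpha}$, and $\cS^{\circ}$ is the constant map $\cE^{\circ}$ weighted in both factors. In all cases, therefore, $\tr Y^{p}$ is the trace of a product in which a matrix $X$ alternates with weights. Differentiating a weight inserts a term \eqref{eq:dphi} between two consecutive factors $Y$.

The drift of a weight contributes $\lesssim\|\hat\Delta\|\|Y\|_{p}^{p}$. Its martingale part contributes $\lesssim\rho'^{1/2}\|Y\|_{p}^{p}$, because
\[\sum_{\gamma}|\tr Zh_{\gamma}|^{2}=\tr\bigl((Z\otimes Z^{*})\cC\bigr)\leq\rho'\|Z\|_{1}^{2}.\]
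The terms involving $\diff X$, including its covariation with a weight, are covered by Lemma \ref{lem:ito}, since $\|(ah_{\gamma}b)\|_{\infty}\lesssim1$. It remains to bound the covariation of two weights, which consists of terms
\begin{align}
\sum_{\gamma}\tr\bigl(Y^{j}\,ah_{\gamma}b\,Y^{p-j}\,a'h_{\gamma}b'\bigr).\label{eq:rung}
\end{align}

Suppose first that both insertions act on the same tensor factor. Then $1\leq j\leq p-1$, and \eqref{eq:rung} equals $\tr(b'Y^{j}a\,\cS[bY^{p-j}a'])$. By H\"{o}lder's inequality and Lemma \ref{lem:cons}(a), the contribution of $\cS^{\circ}$ is $\lesssim\rho^{2/p}\|Y\|_{p}^{p}$. The rest is
\begin{align}
K\tr\bigl(\tau_{1}(cY^{j})\,\tau_{1}(c'Y^{p-j})\bigr),\qquad c=awb',\quad c'=a'wb.\label{eq:trpart}
\end{align}
By \eqref{eq:res}, $c$ and $c'$ are averages of matrices $\check\phi$ with $\phi\in\mc{D}$. For $p=2$ this gives $R_{2}$.

Now let $p=q$. If $j=1$ or $j=q-1$, we use $\|\tau_{1}(cY)\|\leq\|c\|_{\tau}\|\tau_{1}(Y^{2})\|^{1/2}$ and $\tr|Y|^{q-1}\leq\eps^{-1/100}\|Y\|_{q}^{q-1}$. Otherwise we split $c$, $c'$, $Y^{j}$ and $Y^{q-j}$ into positive parts. This bounds \eqref{eq:trpart}, in the sense of $\lesssim$, by
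\[K\tr\bigl(\tau_{1}(|Y|^{j})\,\tau_{1}(|Y|^{q-j})\bigr)=\sum_{i,k}\pi_{ik}|y_{i}|^{j}|y_{k}|^{q-j}.\]
Here the $y_{i}$ are the eigenvalues of $Y$, and the coefficients $\pi_{ik}=\pi_{ki}\geq0$ do not depend on $j$. For $2\leq j\leq q-2$, the sum is at most twice its value at $j=2$. That value is at most $\|\tau_{1}(Y^{2})\|\tr Y^{q-2}\leq\mu'^{2}\|Y\|_{q}^{q-2}$.

Suppose next that the insertions act on different factors, in case (2). If $j=0$, the sum over $\gamma$ produces $\cC$, and \eqref{eq:rung} is $\lesssim\rho'\|Y\|_{p}^{p}$. If $1\leq j\leq p-1$, conjugate one insertion by $\sigma$. We are then in the previous situation, with $\sigma Y^{j}$ and $\sigma Y^{p-j}$ in place of $Y^{j}$ and $Y^{p-j}$. These matrices are self-adjoint and have the same moduli as before, so the same bounds apply.

Finally, suppose that they act on different factors in case (3). The map
\[Z\mapsto\sum_{\gamma}(h_{\gamma}\otimes1)Z(1\otimes\bar h_{\gamma})\]
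has norm $\|\cC\|$ for the Hilbert--Schmidt norm, and norm $\lesssim1$ for the trace and operator norms. Hence for $1\leq j\leq q-1$ the term \eqref{eq:rung} is $\lesssim\rho'^{2/q}\|Y\|_{q}^{q}$. If $j=0$, the sum over $\gamma$ produces $\cS$. The part $\cS^{\circ}$ contributes $\lesssim\rho\|Y\|_{q}^{q}$. With $c,c'$ of the same kind as in \eqref{eq:trpart}, the rank one part contributes
\[|\tau(c'\,Y^{q}[c])|\leq\|Y\|^{q-2}\,\|\cS^{\circ}[c]\|_{\tau}\,\|\cS^{\circ}[c']\|_{\tau}\leq d_{2}^{2}\|Y\|_{q}^{q-2}.\qedhere\]
\end{proof}

We divide the flow into a bounded number of \textbf{stages}. Choose
\[\eta_{0}>\eta_{1}>\dots>\eta_{I-1}=\frac{1}{M\eta_{0}}>\eta_{I}=\frac{K_{1}}{M},\]
with $\eta_{i}/\eta_{i+1}\leq K_{1}^{1/100}$ for $i<I-1$. Stage $i$ runs from $\eta_{i}$ to $\eta_{i+1}$. It starts from a Haar distributed $U$ and keeps the shift $s_{\eta_{i}}(U)$ fixed, where
\begin{align}
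s_{\eta}(U)=\av{PH^{0}}/\av{P}
\end{align}
is the mean velocity of the eigenvalues in the window. Thus $\ell_{0}=0$ at the start of each stage. In the last stage $\eps=1/K$.

\begin{proposition}\label{prop:reg}
The flow is regular throughout every stage, uniformly in time.
\end{proposition}
\begin{proof}
\emph{Step 1: a stage which starts regular stays regular.} Stop when some parameter reaches $N^{\zeta}\eps^{e}$. We show that each parameter other than $\ell_{0}$ comes from a process whose speed is smaller than the required bound by a positive power of $\eps$. For small $\zeta$ this gain absorbs $N^{C\zeta}$, and \eqref{eq:speed} shows that the parameter is $O_{\prec}(\eps^{e})$. The parameter $\ell_{0}$ is treated directly. It follows that stopping has probability at most $N^{-D}$. We use \eqref{eq:dict}, \eqref{eq:dphi} and Lemma \ref{lem:cons} without further comment.

\emph{The parameter $g$.} Apply Lemma \ref{lem:comp} with $Y=\cC$ and $p=2$. For $\phi\in\mc{D}$,
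\[\tau_{1}(\check\phi\,\cC)=\eta^{-1/2}\sum_{\alpha}\av{\phi H_{\alpha}}h_{\alpha},\qquad\tau_{1}(\check\phi\sigma\cC)=K^{-1}\cS[\check\phi].\]
So $g^{2}$ has speed $\lesssim\eps^{1/20}g^{2}+g\eps^{1.04}+K^{-2}\lesssim\eps^{1.85}$.

\emph{The parameters $\ell_{0},\ell_{1}$.} We have $\sum_{\alpha,\gamma}|\tau(ah_{\gamma}bh_{\alpha})|^{2}\lesssim g^{2}$, as this sum is the trace of a product of two covariance operators. Hence $\av{\phi H}$ has speed
\[\lesssim\eta^{1/2}(\eps^{1/10}g^{1/2}+g)\lesssim\eta^{1/2}\eps^{0.55}.\]
In particular $\eta^{1/2}\av{G_{u}^{2}H}$ has speed $\lesssim\eps^{0.55}$, which deals with $\ell_{1}$. Since $\av{PH}$ starts from zero,
\[\ell_{0}(t)\prec N^{C\zeta}\sup_{t'\leq t}(\eta_{t'}/\eta_{t})^{1/2}\eps_{t'}^{0.55}\leq N^{C\zeta}\eps_{t}^{0.54}.\]
In the last stage the second inequality uses $\eps=1/K$. In the other stages it uses the bound on $\eta_{i}/\eta_{i+1}$.

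\emph{The parameter $\kappa$.} The covariation term for $\av{\phi\,\cE^{\circ}[\chi]}$ is $\sum_{\gamma}\tau(ah_{\gamma}b\,\cS^{\circ}[a'h_{\gamma}b'])$. The speed is therefore
\[\lesssim d_{2}(\eps^{1/10}+g^{1/2})+\rho g^{1/q}\lesssim\eps^{1/4+7\nu}.\]

\emph{The parameter $d_{2}$.} Apply Lemma \ref{lem:comp} with $X=\cE^{\circ}[\phi]$ and $p=2$. Here $K^{-1/2}\mu\lesssim\rho(\eps^{1/10}+g^{1/q})\lesssim\eps^{1/4}$ and $R_{2}\leq2K\kappa^{2}$. So $\|\hat X\|_{\tau}^{2}$ has speed $\lesssim\eps^{1/2-\nu}$, while the required bound is $\eps^{1/2-2\nu}$.

\emph{The parameters $\rho,\rho'$.} We have $\tau_{1}(\cC^{2})=\sum_{\alpha,\beta}\tau(h_{\alpha}h_{\beta})h_{\alpha}h_{\beta}\leq g\,\cS[1]$, and $\tau_{1}(\cS^{2})$ has the same norm. The rank one map $\Pi=\cS-\cS^{\circ}$ has $\|\tau_{1}(\Pi^{2})\|\lesssim K^{-2}$. Thus $\mu'\lesssim\eps^{0.44}$ in both cases, and $\mu\lesssim\eps^{1/4-\nu}$ for $\cS^{\circ}$. Lemma \ref{lem:comp} gives the speed $\lesssim\eps^{qe+\nu}$ for $\rho^{q}$ and for $\rho'^{q}$.

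\emph{The parameters $m,m_{L}$.} In \eqref{eq:dG} write $\cE[G_{u}]-1=\cE^{\circ}[G_{u}]+\av{G_{u}}-1$. Note that $\eta G_{u}(G_{u}-1)$ is a difference of two elements of $\mc{D}$ and has mean zero on the circle. Hence $\av{G_{u}}$ has speed $\lesssim\kappa+m\eps^{1/10}+\eps^{0.52}\lesssim\eps^{1/4}$. Since $\|\widehat{L^{\circ}}\|_{\tau}\lesssim1$, the speed of $\av{\phi L^{\circ}}$ is $\lesssim\eps^{1/10}$.

\emph{The parameter $\fb$.} Apply Lemma \ref{lem:comp} with $X=B(\phi)$ and $p=q$. For a block matrix $Q\geq0$, splitting off the rank one part of $\cS$ gives
\begin{align}
\|\cS[Q]\|_{q/2}\lesssim\rho^{4/q}\|Q\|_{q/2}+\eps^{-1/50}\|\tau_{1}(Q)\|.\label{eq:split}
\end{align}
The matrix $\tau_{1}(\mbf{h}\mbf{h}^{*})$ is the Gram matrix of the $h_{\alpha}$. By \eqref{eq:B1}, for any $Z$,
\[\|\tau_{1}(Z\mbf{h}\mbf{h}^{*}Z^{*})\|+\|\tau_{1}(B_{h}(Z)B_{h}(Z)^{*})\|\lesssim g\|Z\|^{2}.\]
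In particular $\mu'\lesssim\eps^{0.44}$. The drift consists of terms $B_{h}(Z)$ with $Z=a\hat\Delta b$. For these we use \eqref{eq:B1} and \eqref{eq:split} with $Q=Z\mbf{h}\mbf{h}^{*}Z^{*}$, noting that $\|Q\|_{q/2}=\|\cS[Z^{*}Z]\|_{q/2}\lesssim\|\hat\Delta\|_{q}^{2}$. For the row of martingale coefficients $B_{h}(ah_{\gamma}b)$ we use them with $Q=aB_{h}(b)B_{h}(b)^{*}a^{*}$. The column is treated by taking adjoints. Altogether
\[\mu\lesssim\rho^{2/q}(\eps^{1/20}+\fb)+\eps^{0.44}\lesssim\eps^{1/20+4\nu},\]
so the speed is $\lesssim\eps^{qe+\nu}$.

\emph{The parameter $d_{q}$.} Apply Lemma \ref{lem:comp} with $X=\cE^{\circ}[\phi]$ and $p=q$. The drift $\cS^{\circ}[a\hat\Delta b]$ has norm $\lesssim\rho^{2/q}\eps^{1/20}$. By \eqref{eq:B2},
\[\|(\cS^{\circ}[ah_{\gamma}b])\|_{q}\lesssim\fb+\eps^{-1/100}g^{1/2}\lesssim\eps^{1/20+\nu}.\]
Also $\mu'\leq\eps^{-1/100}d_{2}$. So the speed is again $\lesssim\eps^{qe+\nu}$.

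\medskip
\emph{Step 2: if $(U,s)$ is regular at scale $\eta$, so is $(U,s_{\eta}(U))$.} The new shift replaces $h_{\alpha}$ by $h_{\alpha}-x_{\alpha}w$, where $|x|=\ell_{0}/\av{P}\prec\eps^{0.52}$. The matrix $y=\sum_{\alpha}x_{\alpha}h_{\alpha}$ satisfies $\|y\|\prec|x|$ and $\|y\|_{\tau}\leq g^{1/2}|x|$. The changes in $\cC$ and $\cS[Z]$ are
\[-y\otimes w-w\otimes y+|x|^{2}w\otimes w\qquad\text{and}\qquad-yZw-wZy+|x|^{2}wZw.\]
For a multiplier $a$, the change in $B_{h}(a)$ has operator norm $O_{\prec}(|x|)$. Hence $g$ changes by $O_{\prec}(\eps^{0.97})$, $\ell_{1}$ changes by $O_{\prec}(|x|)$, and $\ell_{0}$ becomes zero. By \eqref{eq:dim}, every other parameter changes by $O_{\prec}(\eps^{0.51})$.

\medskip
\emph{Step 3: return to Haar measure.} A stage started from $U$ ends at $U_{*}=e^{-is_{\eta_{i}}(U)\cdot\omega}VU$, where $(\omega,V)$ is independent of $U$. Fix $U,\omega,V$. The map
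\[\theta\mapsto\theta-s_{\eta_{i}}(e^{i\theta}U)\cdot\omega\]
of the circle has degree one, so it is onto. Since $\av{P}\geq\eta/4$, its Lipschitz constant is at most $1+M^{C}|\omega|$. The measure of any set is thus at most this constant times the measure of its preimage. Averaging over $\theta$, we find for every measurable $\mc{B}\subset\textup{U}(N)$ that
\begin{align}
\mbb{P}(U\in\mc{B})\leq\mbb{E}\bigl[(1+M^{C}|\omega|)\,\mbf{1}(U_{*}\in\mc{B})\bigr].\label{eq:transfer}
\end{align}
So any bound which holds in the sense of $\prec$ for $U_{*}$ also holds for a Haar distributed $U$. The proposition follows by induction on the stages, starting from Lemma \ref{lem:start} and Step 2.
\end{proof}

\subsection{The covariance on the last scale}

For a GUE perturbation, the covariance $\sum_{\alpha}H_{\alpha}\otimes H_{\alpha}$ would equal $\sigma/M$. We now show that this holds on the last window to high precision. Put
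\begin{align}
\Omega_{2}=M\sum_{\alpha}H_{\alpha}\otimes H_{\alpha}-\sigma,\qquad\Omega_{1}=L^{\circ}.
\end{align}

\begin{proposition}\label{prop:wick}
Let $U$ be Haar distributed and $K=K_{1}$. There is a shift $s$, depending on $U$, for which
\begin{align}
m+\kappa+d_{q}\prec K^{-1/20},\qquad\|\hat\Omega_{1}\|_{2}+\|\hat\Omega_{2}\|_{2}\prec K^{-1}.
\end{align}
\end{proposition}
\begin{proof}
By \eqref{eq:transfer}, applied to the set of $U$ admitting no such shift, it suffices to prove the bounds at the end of the last stage. The first is part of Proposition \ref{prop:reg}.

Fix $r\in\{1,2\}$. A \emph{contraction} of a matrix $\Omega$ on $\mc{H}\otimes\mc{H}$ is $M^{-1}$ times the partial trace over the first factor of $(\phi\otimes1)\Omega$ or of $(\phi\otimes1)\sigma\Omega$, where $\phi\in\mc{D}$. A contraction of a matrix $\Omega$ on $\mc{H}$ is $\av{\phi\,\Omega}$. On compressed matrices these operations are $\tau_{1}(\check\phi\,\hat\Omega)$ and $\tau_{1}(\check\phi\sigma\hat\Omega)$. For $0\leq j\leq r$, define
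\[x_{j}=\sup\bigl\{K^{j-r}\|\hat\Omega'\|_{2}:\ \Omega'\text{ is a $j$-fold contraction of }\Omega_{r}\bigr\},\qquad x_{r+1}=0.\]
By Cauchy--Schwarz and Lemma \ref{lem:cons}(b),
\begin{align}
\|\tau_{1}(ZY)\|_{2}\leq K^{-1/2}\|Z\|_{\tau}\|Y\|_{2},\qquad\sum_{\gamma}\|\tau_{1}(ah_{\gamma}bY)\|_{2}^{2}\prec gK^{-1}\|Y\|_{2}^{2}.\label{eq:contr}
\end{align}
In particular $x_{j}\prec K^{j/2}x_{0}$.

We first check that, throughout the last stage,
\begin{align}
x_{j}\prec K^{-1/25}.\label{eq:apriori}
\end{align}
For $r=1$ we have $x_{0}\prec K^{-1/2}$ and $x_{1}\leq m_{L}$. For $r=2$ we have $\hat\Omega_{2}=K\cC-\sigma(w\otimes w)$, so $x_{0}\prec K^{-0.9}$ and $x_{1}\prec K^{-0.4}$. The double contractions are
\[\av{\chi\,\cE^{\circ}[\phi]}\qquad\text{and}\qquad M\sum_{\alpha}\av{\phi H_{\alpha}}\av{\chi H_{\alpha}}-M^{-1}\av{\phi\chi}.\]
The first is at most $\kappa$ in modulus. The second is $O_{\prec}(K^{-0.04})$ by Lemma \ref{lem:cons}(d).

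Next we claim that, for a $j$-fold contraction $\Omega'$, the process $K^{2(j-r)}\|\hat\Omega'\|_{2}^{2}$ has speed
\begin{align}
O_{\prec}\bigl(K^{j-1/20}x_{0}^{2}+K^{-1}x_{j+1}^{2}\bigr).\label{eq:hier}
\end{align}
The matrix $\Omega_{r}$ is constant during the stage. By \eqref{eq:dphi} and \eqref{eq:contr}, differentiating one of the functions $\phi$ gains a factor $\eps^{1/10}+g^{1/2}$ over the bound $K^{j/2}x_{0}$. For $j=2$, the covariation of the two functions contributes $O_{\prec}(K^{-2}\|\hat\Omega_{2}\|_{2}\|\cC\|_{2})=O_{\prec}(gKx_{0})$. This proves \eqref{eq:hier} for $j=r$. For $j<r$ it bounds $\mu$ in Lemma \ref{lem:comp} with $p=2$, and $R_{2}$ gives the term $K^{-1}x_{j+1}^{2}$.

We now iterate. Suppose that $x_{0}^{2}\prec K^{-a}$ for $K_{1}\leq K\leq K_{*}$, where $0\leq a<6$. We show, for $j=r,\dots,0$ in turn, that
\begin{align}
x_{j}^{2}\prec K^{j-a-1/20}.\label{eq:improve}
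\end{align}
At each step the upper end $K'$ of the range is replaced by $K'^{1/100}$. If the exponent in \eqref{eq:improve} is non-negative, then \eqref{eq:apriori} suffices. Otherwise, by the preceding step, \eqref{eq:hier} is $O_{\prec}(K^{j-a-1/20})$ for $K\leq K'$, and this bound increases along the flow. Applying \eqref{eq:speed} from the time when $K=K'$ gives
\[x_{j}^{2}\prec K'^{-2/25}+K^{j-a-1/20}.\]
For $K\leq K'^{1/100}$ the first term is at most $K^{-8}$, and \eqref{eq:improve} follows.

Each round increases $a$ by $1/20$ and reduces the range at most three times. We start with $a=0$ and $K_{*}=N^{\delta}$. After $120$ rounds we have $x_{0}\prec K^{-3}$ at $K=K_{1}$. Hence $\|\hat\Omega_{r}\|_{2}=K^{r}x_{0}\prec K^{-1}$.
\end{proof}

\subsection{Conclusion of the proof}

From now on $K=K_{1}$ and $\eta=K/M$. On eigenvectors with eigenphase in $[-\eta,\eta]$ we have $w\geq1/(C\log M)$. Proposition \ref{prop:wick} therefore gives $|\psi^{*}L^{\circ}\psi|\prec K^{-1}$ for all of them. By phase invariance and a union bound over arcs, part (b) follows.

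For part (a), let $\xi$ range over a compact subset of $\mbb{C}\setminus\mbb{R}$, and put
\begin{align}
G^{\xi}=(1-e^{-2i\xi/M}S)^{-1},\qquad F(\xi)=-i(2G^{\xi}-1),\qquad\sm(\xi)=\av{F(\xi)}.
\end{align}
The eigenvalues of $F(\xi)$ are $\cot(\theta_{j}/2-\xi/M)$. Thus $\sm$ is a Nevanlinna function with measure $\sum_{j}\delta_{M\theta_{j}/2}$, and $F'=(1+F^{2})/M$. By Theorem \ref{thm:BH}, it suffices to prove \eqref{eq:loop}.

The resolvent identity gives $|G^{\xi}|\leq CK|G_{1}|$, so $\av{|G^{\xi}|}\prec K$. Since $\delta$ may be taken arbitrarily small, it follows that
\begin{align}
\av{|G^{\xi}|}\prec1,\qquad\|G^{\xi}\|_{2}\prec M,\qquad|\sm|+|\sm'|\prec1.\label{eq:micro}
\end{align}
Now fix $\delta$, and let $H_{\alpha}$ and $\cE^{\circ}$ refer to the shift of Proposition \ref{prop:wick}. For a function $\phi$ of $S$ put $[\phi]=\|\phi/w\|_{2}/M$. Pairing $\Omega_{2}$ with $\sigma(\phi\otimes\chi)$ and with $\phi\otimes\chi$ gives
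\begin{align}
|\av{\phi\,\cE^{\circ}[\chi]}|+\Bigl|M\sum_{\alpha}\av{\phi H_{\alpha}}\av{\chi H_{\alpha}}-\frac{\av{\phi\chi}}{M}\Bigr|\prec\frac{[\phi][\chi]}{K}.\label{eq:wick}
\end{align}
In particular $|\av{\phi H}|\prec M^{-1/2}[\phi]$.

Let $F_{0}=-i(2G_{1}-1)$ and $f=F(\xi_{1})-F_{0}$. Let $\partial_{\alpha}$ and $\partial_{0}$ be the derivatives along $S\mapsto e^{ixH^{0}_{\alpha}}S$ and $S\mapsto e^{ix}S$. We have $|f|\prec w|G^{\xi_{1}}|$ and $|F'(\xi)|\prec w|G^{\xi}|$. Hence
\begin{align}
[f]+\av{|f|/w}+[F']\prec1,\qquad[P]+\eta[\partial_{0}P]+\eta[1+F_{0}^{2}]\prec K^{-1/2}.\label{eq:sizes}
\end{align}
To integrate by parts we need a shift which is smooth in $U$. Put $\tilde s=s_{\eta}(U)$ and $\tilde H_{\alpha}=H_{\alpha}^{0}-\tilde s_{\alpha}$. Then
\begin{align}
|\tilde s-s|=|\av{PH}|/\av{P}\prec(MK)^{-1/2}.\label{eq:shifts}
\end{align}
Let $D_{\alpha}=\partial_{\alpha}-\tilde s_{\alpha}\partial_{0}$ and $\mc{O}=\prod_{j\geq2}\sm(\xi_{j})$. By invariance of Haar measure,
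\begin{align}
\sum_{\alpha}\mbb{E}\,D_{\alpha}\bigl(\av{f\tilde H_{\alpha}}\mc{O}\bigr)=\sum_{\alpha}\mbb{E}\,(\partial_{0}\tilde s_{\alpha})\av{f\tilde H_{\alpha}}\mc{O}.\label{eq:ibp}
\end{align}
We have $\partial_{0}\tilde s=\av{(\partial_{0}P)\tilde H}/\av{P}$. By \eqref{eq:wick}--\eqref{eq:shifts}, this vector has length $O_{\prec}(\eta^{-1}(MK)^{-1/2})$, and $|\av{f\tilde H}|\prec M^{-1/2}$. So the integrand on the right of \eqref{eq:ibp} is $O_{\prec}(K^{-3/2})$.

For $F=F(\xi)$ or $F=F_{0}$ we have $D_{\alpha}F=-\frac12(F-i)\tilde H_{\alpha}(F+i)$. Define
\[Q(F)=\sum_{\alpha}\av{\tilde H_{\alpha}(F-i)\tilde H_{\alpha}(F+i)}.\]
Replacing $\tilde H$ by $H$ changes $Q(F)$ by at most
\[2|\tilde s-s|\,|\av{(1+F^{2})H}|+|\tilde s-s|^{2}\,|\av{1+F^{2}}|\prec K^{-1/2}.\]
Therefore
\[Q(F)=\av{F}^{2}+1+\av{(F+i)\,\cE^{\circ}[F-i]}+O_{\prec}(K^{-1/2}).\]
The bounds on $m$ and $\kappa$ give $Q(F_{0})\prec K^{-1/20}$. For $F=F_{0}+f$ there are three further terms in the last trace. The term $\av{f\cE^{\circ}[f]}$ is $O_{\prec}(K^{-1})$ by \eqref{eq:wick}. The two cross terms satisfy $|\av{f\cE^{\circ}[F_{0}\pm i]}|\leq4d_{q}\av{|f|/w}$. Thus
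\[Q(F(\xi_{1}))=\sm(\xi_{1})^{2}+1+O_{\prec}(K^{-1/20}).\]
Since $P=\Re(iF_{0})$, we also have $|\sum_{\alpha}D_{\alpha}\tilde s_{\alpha}|\leq|Q(F_{0})|/\av{P}$. It follows that
\begin{align}
\sum_{\alpha}D_{\alpha}\av{f\tilde H_{\alpha}}=-\tfrac12\bigl(\sm(\xi_{1})^{2}+1\bigr)+O_{\prec}(K^{-1/20}).\label{eq:term1}
\end{align}
Next, $D_{\alpha}\sm(\xi_{j})=-\frac{M}{2}\av{F'(\xi_{j})\tilde H_{\alpha}}$, and $M^{-1}\av{F_{0}F'}\prec K^{-1}$. By \eqref{eq:micro}--\eqref{eq:shifts},
\begin{align}
\sum_{\alpha}\av{f\tilde H_{\alpha}}D_{\alpha}\sm(\xi_{j})&=-\frac{\av{F(\xi_{1})F'(\xi_{j})}}{2M}+O_{\prec}(K^{-1/2})\nonumber\\
&=-\frac12\,\partial_{\xi_{j}}\frac{\sm(\xi_{1})-\sm(\xi_{j})}{\xi_{1}-\xi_{j}}+O_{\prec}(K^{-1/2}).\label{eq:term2}
\end{align}
The second line uses $F(\xi)F(\xi')+1=(F(\xi)-F(\xi'))\cot((\xi-\xi')/M)$.

All terms of \eqref{eq:ibp} are bounded deterministically by a power of $N$, so the exceptional events are negligible. Inserting \eqref{eq:term1} and \eqref{eq:term2} into \eqref{eq:ibp} gives \eqref{eq:loop}. This proves Theorem \ref{thm1}.\qed

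\section{Proof of Theorem \ref{thm2}}\label{s:proof2}

We pass from eigenphases to eigenvalues by showing that all eigenphases move at almost the same velocity. For nearly equal lengths, a comparison of this kind is due to Berkolaiko--Winn \cite{BW}.

The matrix $\mc{U}(k)$ is conjugate to $UT(k)$, where $T(k)=Je^{ikL}$. The eigenphases $\theta_{j}(k)$ and eigenvectors $\psi_{j}(k)$ of $UT(k)$ can be chosen analytic in $k$, and
\[\theta_{j}'(k)=\psi_{j}(k)^{*}L\psi_{j}(k)\in[l_{-},l_{+}].\]
Fix $R>0$. For $|k-\lambda|\leq R/M$ we have $\|T(k)-T(\lambda)\|=O(1/M)$. This changes $\|T^{\Gamma}\|$ by $O(1)$ and $\Lambda^{2k_{0}}$ by $O(k_{0}/M)$. Hence $T(k)$ is scrambling for any sequence of such $k$, with $c_{0}/2$ and $2k_{0}$ in place of $c_{0}$ and $k_{0}$. By Theorem \ref{thm1}(b) and Fubini's theorem,
\[\mbb{E}\int_{|k-\lambda|\leq R/M}\max_{j}|\theta_{j}'(k)-\av{L}|\,\diff k=o(1/M).\]
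Therefore, in probability and uniformly in $j$ and in such $k$,
\[M\theta_{j}(k)=M\theta_{j}(\lambda)+(k-\lambda)\tr L+o(1).\]
The eigenvalues of the graph are the zeros of the increasing functions $\theta_{j}$, $j\in\mbb{Z}$. On compact sets, the points $(k_{j}-\lambda)\tr L/2\pi$ thus agree with the points $-M\theta_{j}(\lambda)/2\pi$ up to $o(1)$. The sine process is invariant under reflection, so Theorem \ref{thm1}(a) completes the proof.\qed

\begin{proof}[Proof of Corollary \ref{cor}]
Put $D_{uv}=e^{i\lambda l_{uv}}$. Then
\[T=\sum_{u\sim v}D_{uv}\,e_{f_{u}(v),f_{v}(u)}\otimes e_{uv}.\]
For $a\in[N]$ let $r_{v}(a)=f_{u}(v)$, where $u=f_{v}^{-1}(a)$. This is the label of the same edge at its other end. Define
\[n_{1}=\max_{v,b}\#\{a:r_{v}(a)=b\},\qquad n_{2}=\max_{v\neq v'}\#\{a:r_{v}(a)=r_{v'}(a)\}.\]
Each row and column of $T^{\Gamma}$ has at most $n_{1}$ non-zero entries, so $\|T^{\Gamma}\|\leq n_{1}$. With $u'=f_{v'}^{-1}(a)$, we have
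\[\Lambda[1\otimes e_{vv'}]=\frac1N\sum_{a:\,r_{v}(a)=r_{v'}(a)}D_{uv}\bar D_{u'v'}\,1\otimes e_{uu'}.\]
On diagonal matrices this is the simple random walk. If $v\neq v'$, then $u\neq u'$ in every term, so off-diagonal matrices are preserved. On them, the absolute row and column sums of $\Lambda$ are at most $n_{2}/N$. Hence (iii) holds when the walk has a two-sided spectral gap and $n_{2}\leq N/2$.

In case (a), $r_{v}(a)=v$, so $n_{2}=0$. Moreover $T^{\Gamma}=\sum_{u,v}D_{uv}e_{uv}\otimes e_{uv}$ has norm $\|D\|$. In the example, summing a geometric series gives $|(DD^{*})_{uu'}|\leq\pi N^{2}/(\lambda|u-u'|)$ for $u\neq u'$. Thus $\|D\|^{2}\leq CN^{2}\lambda^{-1}\log N$.

In case (b), $r_{v}(a)=2a-3v$, so $n_{1}=1$ and $n_{2}=0$.

In case (c), choose the $f_{v}$ independently and uniformly. Each count in $n_{1}$ is binomial with parameters $N$ and $1/N$. For $n_{2}$, condition on $f_{v}$ and $f_{v'}$, and discard the at most two labels with $u=v'$ or $u'=v$. Each remaining event $\{f_{u}(v)=f_{u'}(v')\}$ has probability at most $1/N$ and shares an ordering with at most two others. These events can therefore be split into three families, each consisting of independent events. Chernoff's inequality and a union bound give $n_{1},n_{2}\leq\sqrt N$ with probability $1-o(1)$.
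\end{proof}

\section{Further Remarks}\label{s:remarks}

\subsection{Coined quantum walks}
Let $T=\sum_{a}e_{aa}\otimes V_{a}$, with deterministic $V_{a}\in\textup{U}(n)$ and $n\leq N^{A}$. Then $T^{\Gamma}=T$, and $\Lambda$ acts on the second factor by $X\mapsto N^{-1}\sum_{a}V_{a}XV_{a}^{*}$. Theorem \ref{thm1} therefore applies whenever this map has norm at most $1-c$ on traceless matrices, that is, to every quantum expander of polynomially large degree.

An example is given by independent uniform permutation matrices, restricted to the vectors with zero sum. This representation is irreducible, so the matrix Hoeffding inequality \cite{Tro} gives the required bound with probability $1-o(1)$. For a Haar distributed coin and polynomially large degree, this proves a version of the behaviour seen numerically in \cite{ST,Tan2}.

\subsection{Cases not covered}
In Corollary \ref{cor}(a) we require $\|D\|\leq N^{1-c}$, whereas the equilateral graph has $\|D\|=N$. In the equilateral case $S^{2}$ is a multiple of $U\otimes U$, and Poisson statistics are known for the related product of two independent Haar unitaries \cite{Tk}. We prove nothing in the intermediate range. That range typically includes independent, identically distributed lengths at a fixed $\lambda$. Condition (ii) enters only through Proposition \ref{prop:init}, so an extension would need a new argument only at the initial scale.

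We also do not treat bounded degree or symmetric vertex matrices. Our results concern convergence in distribution at the level spacing, and do not give the variance on larger scales.

\end{document}
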